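\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Wb}{\overline{W}}

\title{\bf A short proof of the game representation for\\ state constrained linear regulator problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dower, McEneaney and Cantoni showed that a linear regulator problem with a convex barrier on the state has the same value as an unconstrained two player game, whichever player commits first. A short proof of this theorem is given, under the original hypotheses. It rests on tangent lines, the parallelogram law, and convexity along a segment, and uses no weak compactness, derivative of the cost, or minimax theorem. The feedback laws of both players are also recovered, and the boundary value problem that defines them is shown to have exactly one solution.
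\end{abstract}

\section{Introduction}

A finite horizon linear quadratic regulator problem is solved by one differential Riccati equation (DRE), which supplies both the value function and the optimal feedback \cite{S98}. This is no longer so when a barrier is added to the running cost in order to hold the state in a ball, because the value function ceases to be quadratic.

Dower, McEneaney and Cantoni \cite{DMC19} recovered the Riccati structure by writing the barrier as a supremum of quadratics, and letting an adversary choose the quadratic at each time. Their main theorem states that the upper and lower values of the resulting game both equal the constrained value, and that each approximate game, in which the adversary's action is bounded, has a saddle point \cite[Theorems 5.1, 5.3, 5.8, Corollary 5.9]{DMC19}. Feedback laws for the two players follow \cite[Theorem 5.14]{DMC19}.

These results are proved again here, as Theorems \ref{thm:main} and \ref{thm:feedback}, without using any result of \cite{DMC19}. The main proof has three steps. First, each quadratic is indexed by the point at which it touches the barrier. The sign of one derivative then gives the adversary's best reply as an explicit continuous function of the state. This replaces the conjugate calculations of \cite[Appendices A, B]{DMC19}. Second, the parallelogram law shows that the approximate optimal controls exist and form a Cauchy family. This replaces the weak compactness and Fatou arguments of \cite[Theorems 3.7, 4.3]{DMC19}. Third, one convexity inequality shows that an approximate optimal control remains optimal when the best reply to it is frozen. This is the central step, and \cite[Lemma 5.7]{DMC19} obtains it from several pages of Taylor estimates, split into cases around a singular second derivative. Continuity of the best reply turns out to be enough. The exact game then follows in one line, without a measurable selection lemma.

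Two conclusions of \cite{DMC19} are strengthened along the way. The approximate optimal controls converge in norm, with an error bound, where \cite[Remark 4.5]{DMC19} asserts weak convergence of a subsequence. Also, unique solvability of the two point boundary value problem, which is a hypothesis of \cite[Theorem 5.14]{DMC19}, is proved.

The game formulation goes back to \cite{DMC16}, and a time-varying version appears in \cite{DC17}. A journal treatment is \cite{DMC23}. Only its abstract was consulted, so all comparisons and statement numbers here refer to \cite{DMC19}. Basco and Dower \cite[Proposition 3.8]{BD19} treat an infinite horizon analogue, again by estimating a directional derivative. They assume Fr\'echet differentiable costs, a Lipschitz best reply, and an optimal trajectory interior to the constraint set. Another possible route is to verify concavity and weak compactness hypotheses and invoke a general minimax theorem \cite{F53,S58}, which leaves the interchange itself to the cited proof. The devices used below are classical, and only their use for this problem is claimed as a contribution. Indexing by the point of tangency is the Legendre transformation \cite[Section 26]{R70}. The Cauchy argument is that of the Hilbert space projection theorem \cite[Theorem 4.10]{R87}. The segment argument is adapted from the saddle point existence proof of Ekeland and Temam \cite[Chapter VI, Section 2]{ET76}. There the best replies converge by weak compactness, whereas here they converge by an explicit formula.

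Section \ref{sec:problem} states the problem. The three steps occupy Sections \ref{sec:barrier}, \ref{sec:controls} and \ref{sec:game}, the last of which also derives the feedback laws. Section \ref{sec:example} specializes to the logarithmic barrier, and Section \ref{sec:conc} concludes.

The Euclidean norm and inner product are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$, the $L_2$ norm is $\|\cdot\|$, and $\mu$ is Lebesgue measure. Spaces of continuous functions on $[0,t]$ carry the uniform norm.

\section{State constrained regulator problem}
\label{sec:problem}

Fix a horizon $t>0$ and an arbitrary initial state $x\in\R^n$. Both are suppressed in the notation. (If $t=0$, every cost below reduces to the terminal cost at $x$, and the equalities between values are trivial.) Given $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, a control $u\in\cU\doteq L_2([0,t];\R^m)$ produces the trajectory
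\[
 \xi^u_s\doteq e^{As}x+\int_0^s e^{A(s-\sigma)}B\,u_\sigma\,d\sigma,\qquad s\in[0,t].
\]
The map $u\mapsto\xi^u$ is affine, and is continuous from $\cU$ to $C([0,t];\R^n)$ by the Cauchy--Schwarz inequality.

Let $b>0$ and $K\in\R$. As in \cite{DMC19}, let $\phi:[0,b^2)\to\R$ be twice continuously differentiable, with
\begin{equation}
 \phi''>0,\qquad \lim_{\rho\uparrow b^2}\phi(\rho)=\infty,\qquad K+\phi'(0)\ge0 .
 \label{eq:hyp}
\end{equation}
The barrier $\Phi$ equals $\phi$ on $[0,b^2)$ and $+\infty$ on $[b^2,\infty)$. Let $\kappa>0$, and let $\Psi(y)\doteq\frac12\langle y-z,G(y-z)\rangle$, where $z\in\R^n$ and $G$ is symmetric and positive semidefinite. The regulator problem is
\begin{equation}
 \Wb\doteq\inf_{u\in\cU}\bar J(u),\qquad
 \bar J(u)\doteq\frac12\int_0^t\Big[K|\xi^u_s|^2+\Phi(|\xi^u_s|^2)\Big]ds+\frac\kappa2\|u\|^2+\Psi(\xi^u_t).
 \label{eq:exact}
\end{equation}
The case $\Wb=\infty$ is allowed.

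The derivative $\phi'$ is continuous and strictly increasing. It is unbounded, since $\phi$ tends to infinity on a bounded interval. It is therefore a homeomorphism of $[0,b^2)$ onto $[\phi'(0),\infty)$, and the Legendre transform $a:[\phi'(0),\infty)\to\R$ of $\phi$ is well defined by
\begin{equation}
 a\circ\phi'(r)\doteq r\,\phi'(r)-\phi(r),\qquad r\in[0,b^2).
 \label{eq:a}
\end{equation}

\section{Tangent representation of the barrier and an approximate problem}
\label{sec:barrier}

\subsection{Sup-of-quadratics representation via tangents}

Every tangent to $\phi$ is affine in $\rho=|\xi_s|^2$, and hence quadratic in the state. The next lemma contains all that is needed about these quadratics.

\begin{lemma}
\label{lem:tangent}
The following hold.
\begin{enumerate}[\it (i)]
\item The function $a$ is an increasing homeomorphism of $[\phi'(0),\infty)$ onto $[-\phi(0),\infty)$.
\item For $M\ge-\phi(0)$ and $\rho\ge0$, the maximum
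\begin{equation}
 \Phi^M(\rho)\doteq\max_{\alpha\in[-\phi(0),M]}\{a^{-1}(\alpha)\,\rho-\alpha\}
 \label{eq:PhiM}
\end{equation}
is attained at exactly one point, namely
\begin{equation}
 \hat\alpha^M(\rho)\doteq a\circ\phi'\big(\min\{\rho,r_M\}\big),\qquad\text{where } r_M\doteq(a\circ\phi')^{-1}(M).
 \label{eq:reply}
\end{equation}
\item For every $\rho\ge0$, $\Phi^M(\rho)\uparrow\Phi(\rho)$ as $M\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tangent to $\phi$ at $r\in[0,b^2)$ satisfies
\[
 \ell(\rho,r)\doteq\phi(r)+\phi'(r)(\rho-r)=\phi'(r)\,\rho-a\circ\phi'(r),
 \qquad
 \frac{\partial\ell}{\partial r}(\rho,r)=\phi''(r)(\rho-r).
\]
Thus $\ell(\rho,\cdot)$ increases strictly for $r\le\rho$, and decreases strictly for $r\ge\rho$.

{\em (i)} Taking $\rho=0$ shows that the continuous function $a\circ\phi'=-\ell(0,\cdot)$ increases strictly from $-\phi(0)$. Taking $\rho=b^2/2$ in $\ell(\rho,r)\le\ell(\rho,\rho)=\phi(\rho)$ gives $a\circ\phi'(r)\ge\phi'(r)\rho-\phi(\rho)$, which tends to infinity as $r\uparrow b^2$.

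{\em (ii)} The substitution $\alpha=a\circ\phi'(r)$ turns \eqref{eq:PhiM} into the maximum of $\ell(\rho,\cdot)$ over $[0,r_M]$. This is attained at $r=\min\{\rho,r_M\}$ and nowhere else.

{\em (iii)} Monotonicity is clear from \eqref{eq:PhiM}, and $r_M\uparrow b^2$. If $\rho<b^2$, then $\Phi^M(\rho)=\phi(\rho)$ once $r_M\ge\rho$. If $\rho\ge b^2$, then $\Phi^M(\rho)=\ell(\rho,r_M)\ge\phi(r_M)$ once $\phi'(r_M)\ge0$, and $\phi(r_M)\to\infty$.
\end{proof}

\begin{remark}
In \cite[(15)]{DMC19}, $\Phi^M$ is introduced as the supremum of the affine minorants of $\Phi$ of slope at most $a^{-1}(M)$. This agrees with \eqref{eq:PhiM} for $\rho\ge0$. Indeed, a minorant of slope $\phi'(r)$ lies below $\ell(\cdot,r)$, and one of slope less than $\phi'(0)$ lies below $\ell(\cdot,0)$ on $[0,\infty)$.
\end{remark}

\subsection{Approximate regulator problem and the best reply}

From now on, $M$ denotes a real number with $M\ge-\phi(0)$. Define $\bar J^M$ and $\Wb^M$ by \eqref{eq:exact}, with $\Phi^M$ in place of $\Phi$. Let $\cA^M\doteq C([0,t];[-\phi(0),M])$, and for $u\in\cU$ and $\alpha\in\cA^M$ define the game cost
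\begin{equation}
 J(u,\alpha)\doteq\frac12\int_0^t\Big[\big(K+a^{-1}(\alpha_s)\big)|\xi^u_s|^2-\alpha_s\Big]ds+\frac\kappa2\|u\|^2+\Psi(\xi^u_t).
 \label{eq:J}
\end{equation}
The {\em best reply} $\cR^M(u)\in\cA^M$ to a control $u$ is the function $s\mapsto\hat\alpha^M(|\xi^u_s|^2)$.

\begin{lemma}
\label{lem:cost}
The following hold for all $u\in\cU$ and $\alpha\in\cA^M$.
\begin{enumerate}[\it (i)]
\item $J(u,\alpha)\le\bar J^M(u)$, with equality if and only if $\alpha=\cR^M(u)$.
\item The maps $\cR^M:\cU\to\cA^M$ and $\bar J^M:\cU\to\R$ are continuous.
\item The functions $J(\cdot,\alpha)-\frac\kappa2\|\cdot\|^2$ and $\bar J^M-\frac\kappa2\|\cdot\|^2$ are convex.
\item $\Wb^M$ is finite, and $\bar J^M(u)\uparrow\bar J(u)$ as $M\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em (i)} Apply Lemma \ref{lem:tangent} {\em (ii)} at each time. Both integrands are continuous, so the integrals agree only if the integrands agree everywhere.

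{\em (ii)} By \eqref{eq:reply}, $\hat\alpha^M$ and $\Phi^M$ are continuous, hence uniformly continuous on bounded subsets of $[0,\infty)$. Compose them with the continuous map $u\mapsto|\xi^u|^2$.

{\em (iii)} The first function is convex because $u\mapsto\xi^u$ is affine, $\Psi$ is convex, and $K+a^{-1}(\alpha_s)\ge K+\phi'(0)\ge0$. By {\em (i)}, the second is a supremum of such functions.

{\em (iv)} The choice $\alpha=-\phi(0)$ in \eqref{eq:PhiM} gives
\begin{equation}
 K\rho+\Phi^M(\rho)\ge(K+\phi'(0))\rho+\phi(0)\ge\phi(0),\qquad\rho\ge0.
 \label{eq:lower}
\end{equation}
Hence $\frac t2\phi(0)\le\Wb^M\le\bar J^M(0)<\infty$. The limit follows from \eqref{eq:lower}, Lemma \ref{lem:tangent} {\em (iii)}, and monotone convergence.
\end{proof}

\section{Optimal controls and constraint satisfaction}
\label{sec:controls}

\subsection{Existence, uniqueness and convergence of the optimal controls}

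All three properties come from one inequality. By Lemma \ref{lem:cost} {\em (iii)} and the parallelogram law, any $u,v\in\cU$ satisfy
\begin{equation}
 \tfrac\kappa4\|u-v\|^2
 \le\bar J^M(u)+\bar J^M(v)-2\bar J^M\big(\tfrac{u+v}2\big)
 \le\bar J^M(u)+\bar J^M(v)-2\Wb^M .
 \label{eq:mid}
\end{equation}

\begin{theorem}
\label{thm:controls}
Each $\bar J^M$ has a unique minimizer $u^{M*}$, and $\Wb^M\uparrow\Wb$ as $M\to\infty$. If $\Wb<\infty$, then $\bar J$ has a unique minimizer $u^*$, and
\begin{equation}
 \tfrac\kappa4\|u^{M*}-u^*\|^2\le\Wb-\Wb^M .
 \label{eq:error}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:mid}, a minimizing sequence for $\bar J^M$ is Cauchy. Its limit is a minimizer by continuity, and is the only one by \eqref{eq:mid}.

By Lemma \ref{lem:cost} {\em (iv)}, $\Wb^M$ increases to some $L\le\Wb$. If $L=\infty$, nothing remains to be proved. Otherwise, for $N\ge M$,
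\[
 \bar J^M(u^{N*})\le\bar J^N(u^{N*})\le L,
 \qquad\text{so that by \eqref{eq:mid},}\qquad
 \tfrac\kappa4\|u^{M*}-u^{N*}\|^2\le L-\Wb^M .
\]
Hence $u^{N*}$ converges to some $u^*\in\cU$ as $N\to\infty$, and $\bar J^M(u^*)\le L$ by continuity. Letting $M\to\infty$ gives $\Wb\le\bar J(u^*)\le L$. Thus $L=\Wb$, and $u^*$ is optimal.

Finally, any minimizer $v$ of $\bar J$ has $\bar J^M(v)\le\Wb$, so \eqref{eq:mid} gives $\frac\kappa4\|u^{M*}-v\|^2\le\Wb-\Wb^M$. This proves \eqref{eq:error}, and forces $v=u^*$ in the limit.
\end{proof}

\subsection{Time spent outside the constraint}

The following estimate is not needed for the game. It recovers the constraint properties in \cite[Theorem 4.6]{DMC19}. Let $\Delta(u)\doteq\{s\in[0,t]:|\xi^u_s|\ge b\}$ and $c_M\doteq Kb^2+\Phi^M(b^2)-\phi(0)$, and note that $c_M\uparrow\infty$ by Lemma \ref{lem:tangent} {\em (iii)}.

\begin{corollary}
\label{cor:constraint}
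Every $u\in\cU$ satisfies $c_M\,\mu(\Delta(u))\le2\bar J^M(u)-t\,\phi(0)$. In particular, $\mu(\Delta(u))=0$ if $\bar J(u)<\infty$, and $\mu(\Delta(u^{M*}))\to0$ as $M\to\infty$ if $\Wb<\infty$.
\end{corollary}

\begin{proof}
The function $\rho\mapsto K\rho+\Phi^M(\rho)-\phi(0)$ is nonnegative by \eqref{eq:lower}. It is a maximum of affine functions of nonnegative slope, so it is at least $c_M$ for $\rho\ge b^2$. Integration along $\rho=|\xi^u_s|^2$ gives the inequality. The other claims follow on letting $M\to\infty$.
\end{proof}

\section{Unconstrained game representations}
\label{sec:game}

\subsection{Exact and approximate games and their values}

In the exact game, the adversary may use the set $\cA$ of all measurable maps $\alpha:[0,t]\to[-\phi(0),\infty)$. The cost is still \eqref{eq:J}, whose integrand is at most that of \eqref{eq:exact} by Lemma \ref{lem:tangent}. The integral can therefore take the undefined form $\infty-\infty$ only if $\bar J(u)=\infty$, and it may then be assigned any value. Under every such convention,
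\begin{equation}
 J(u,\alpha)\le\bar J(u),\qquad u\in\cU,\ \alpha\in\cA .
 \label{eq:below}
\end{equation}

In the approximate game, the adversary is confined to $\cA^M$. A pair $(u,\alpha)\in\cU\times\cA^M$ is a {\em saddle point} of this game if $J(u,\tilde\alpha)\le J(u,\alpha)\le J(v,\alpha)$ for all $v\in\cU$ and $\tilde\alpha\in\cA^M$. With $\alpha^{M*}\doteq\cR^M(u^{M*})$, the main theorem reads as follows.

\begin{theorem}[Dower, McEneaney and Cantoni]
\label{thm:main}
Suppose that \eqref{eq:hyp} holds, and let $t>0$ and $x\in\R^n$.
\begin{enumerate}[\it (i)]
\item For every $M\ge-\phi(0)$, the pair $(u^{M*},\alpha^{M*})$ is the unique saddle point of the approximate game, and
\begin{equation}
 \Wb^M=\min_{u\in\cU}\max_{\alpha\in\cA^M}J(u,\alpha)=\max_{\alpha\in\cA^M}\min_{u\in\cU}J(u,\alpha)=J(u^{M*},\alpha^{M*}).
 \label{eq:gameM}
\end{equation}
\item Whether $\Wb$ is finite or infinite,
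\[
 \Wb=\inf_{u\in\cU}\sup_{\alpha\in\cA}J(u,\alpha)=\sup_{\alpha\in\cA}\inf_{u\in\cU}J(u,\alpha).
\]
\end{enumerate}
\end{theorem}

The theorem reduces to the fact that the controller gains nothing from knowing $\alpha^{M*}$ in advance.

\begin{lemma}
\label{lem:key}
$J(v,\alpha^{M*})\ge\Wb^M$ for every $v\in\cU$.
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, put $v^\theta\doteq(1-\theta)u^{M*}+\theta v$ and $\alpha^\theta\doteq\cR^M(v^\theta)$. By Lemma \ref{lem:cost} {\em (i)} and convexity of $J(\cdot,\alpha^\theta)$,
\begin{align*}
 \Wb^M\le\bar J^M(v^\theta)=J(v^\theta,\alpha^\theta)
 &\le(1-\theta)\,J(u^{M*},\alpha^\theta)+\theta\,J(v,\alpha^\theta)\\
 &\le(1-\theta)\,\Wb^M+\theta\,J(v,\alpha^\theta).
\end{align*}
As $\Wb^M$ is finite, this gives $\Wb^M\le J(v,\alpha^\theta)$. Let $\theta\downarrow0$. By Lemma \ref{lem:cost} {\em (ii)}, $\alpha^\theta\to\alpha^{M*}$ uniformly. Since $a^{-1}$ is uniformly continuous on $[-\phi(0),M]$, it follows that $J(v,\alpha^\theta)\to J(v,\alpha^{M*})$.
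\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\em (i)} By Lemmas \ref{lem:cost} {\em (i)} and \ref{lem:key},
\[
 J(u^{M*},\alpha)\le J(u^{M*},\alpha^{M*})=\Wb^M\le J(v,\alpha^{M*}),\qquad v\in\cU,\ \alpha\in\cA^M .
\]
This is the saddle point property, and it yields \eqref{eq:gameM}. The inner maximum there is attained at $\cR^M(u)$. The inner minimum is attained because $J(\cdot,\alpha)$ is a continuous quadratic functional whose quadratic part is at least $\frac\kappa2\|\cdot\|^2$ (Lemma \ref{lem:lqr} below gives the minimizer explicitly).

If $(u,\alpha)$ is any saddle point, then $\bar J^M(u)=J(u,\alpha)\le J(v,\alpha)\le\bar J^M(v)$ for all $v\in\cU$. Hence $u=u^{M*}$ by Theorem \ref{thm:controls}, and $\alpha=\alpha^{M*}$ by Lemma \ref{lem:cost} {\em (i)}.

{\em (ii)} By Theorem \ref{thm:controls}, Lemma \ref{lem:key}, and \eqref{eq:below},
\[
 \Wb=\sup_M\Wb^M
 \le\sup_M\inf_{u\in\cU}J(u,\alpha^{M*})
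 \le\sup_{\alpha\in\cA}\inf_{u\in\cU}J(u,\alpha)
 \le\inf_{u\in\cU}\sup_{\alpha\in\cA}J(u,\alpha)
 \le\Wb. \qedhere
\]
\end{proof}

\subsection{Feedback laws via the lower value}

It remains to express the saddle point through a DRE. One textbook fact is used, as it is in \cite{DMC19}. If $q:[0,t]\to[0,\infty)$ is continuous, then
\begin{equation}
 -\dot P_s=A^\top P_s+P_sA-\tfrac1\kappa P_sBB^\top P_s+q_sI,\qquad P_t=G,
 \label{eq:P}
\end{equation}
has a unique solution on $[0,t]$, and this solution is symmetric and positive semidefinite \cite[Theorem 37]{S98}. The linear equations
\begin{align}
 -\dot Q_s&=\big(A-\tfrac1\kappa BB^\top P_s\big)^\top Q_s, & Q_t&=-Gz,
 \label{eq:Q}\\
 \dot\xi_s&=A\xi_s-\tfrac1\kappa BB^\top(P_s\xi_s+Q_s), & \xi_0&=x,
 \label{eq:xi}
\end{align}
then have unique solutions as well. For $\alpha\in\cA^M$, let $(P^\alpha,Q^\alpha,\xi^\alpha)$ denote the solution of \eqref{eq:P}--\eqref{eq:xi} with $q_s=K+a^{-1}(\alpha_s)$. The next lemma is the usual completion of squares.

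\begin{lemma}
\label{lem:lqr}
For $\alpha\in\cA^M$, the unique minimizer of $J(\cdot,\alpha)$ is $u^\alpha\doteq-\frac1\kappa B^\top(P^\alpha\xi^\alpha+Q^\alpha)$. Its trajectory is $\xi^\alpha$, and its cost is
\[
 \widehat W^\alpha\doteq\tfrac12\langle x,P^\alpha_0x\rangle+\langle x,Q^\alpha_0\rangle+\tfrac12\langle z,Gz\rangle
 -\tfrac12\int_0^t\Big[\alpha_s+\tfrac1\kappa|B^\top Q^\alpha_s|^2\Big]ds .
\]
\end{lemma}

\begin{proof}
Given $u\in\cU$, put $p_s\doteq P^\alpha_s\xi^u_s+Q^\alpha_s$ and $V_s\doteq\frac12\langle\xi^u_s,P^\alpha_s\xi^u_s\rangle+\langle\xi^u_s,Q^\alpha_s\rangle$. The function $V$ is absolutely continuous. By \eqref{eq:P} and \eqref{eq:Q}, for almost every $s$,
\[
 \dot V_s+\tfrac12q_s|\xi^u_s|^2+\tfrac\kappa2|u_s|^2
 =\tfrac\kappa2\big|u_s+\tfrac1\kappa B^\top p_s\big|^2-\tfrac1{2\kappa}|B^\top Q^\alpha_s|^2 .
\]
Since $\Psi(\xi^u_t)=V_t+\frac12\langle z,Gz\rangle$, integration gives $J(u,\alpha)=\widehat W^\alpha+\frac\kappa2\|u+\frac1\kappa B^\top p\|^2$. If the last term vanishes, then $\xi^u$ solves \eqref{eq:xi}, so $\xi^u=\xi^\alpha$ and $u=u^\alpha$. Conversely, $u^\alpha$ has trajectory $\xi^\alpha$ by \eqref{eq:xi}, and so makes the last term vanish.
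\end{proof}

Theorem \ref{thm:main} now gives $\Wb^M=\max_{\alpha\in\cA^M}\widehat W^\alpha$. To locate the maximizer, let the weight in \eqref{eq:P} depend on the state through the best reply \eqref{eq:reply}, that is,
\begin{equation}
 q_s=K+a^{-1}\circ\hat\alpha^M(|\xi_s|^2)=K+\phi'\big(\min\{|\xi_s|^2,r_M\}\big).
 \label{eq:q}
\end{equation}
Equations \eqref{eq:P}--\eqref{eq:q} form the two point boundary value problem of \cite[Theorem 5.14]{DMC19}. Its solutions are understood to be continuous on $[0,t]$ and continuously differentiable on $(0,t)$.

\begin{theorem}
\label{thm:feedback}
For every $M\ge-\phi(0)$, problem \eqref{eq:P}--\eqref{eq:q} has exactly one solution $(P,Q,\xi)$, and
\begin{equation}
 u^{M*}_s=-\tfrac1\kappa B^\top(P_s\xi_s+Q_s),\qquad \alpha^{M*}_s=\hat\alpha^M(|\xi_s|^2),\qquad s\in[0,t].
 \label{eq:feedback}
\end{equation}
\end{theorem}

\begin{proof}
For existence, take $\alpha=\alpha^{M*}$. Theorem \ref{thm:main} {\em (i)} and Lemma \ref{lem:lqr} give $u^\alpha=u^{M*}$. Hence $\alpha=\cR^M(u^\alpha)=\hat\alpha^M(|\xi^\alpha|^2)$, and $(P^\alpha,Q^\alpha,\xi^\alpha)$ is a solution that satisfies \eqref{eq:feedback}.

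For uniqueness, let $(P,Q,\xi)$ be any solution, and put $\alpha\doteq\hat\alpha^M(|\xi|^2)\in\cA^M$. Then $(P,Q,\xi)=(P^\alpha,Q^\alpha,\xi^\alpha)$. By Lemma \ref{lem:lqr}, $u^\alpha$ minimizes $J(\cdot,\alpha)$ and has trajectory $\xi$, so $\alpha=\cR^M(u^\alpha)$ maximizes $J(u^\alpha,\cdot)$. Thus $(u^\alpha,\alpha)$ is a saddle point, and $\alpha=\alpha^{M*}$ by Theorem \ref{thm:main} {\em (i)}.
\end{proof}

\section{Example}
\label{sec:example}

Consider the barrier $\phi(\rho)=-\log(1-\rho/b^2)$ of \cite[Section 6]{DMC19}, with $K\ge-1/b^2$. Here $a^{-1}$ involves the Lambert function, but the tangent parameterization avoids evaluating it. Specify the approximation by the margin $\delta\doteq b^2-r_M\in(0,b^2]$. Then \eqref{eq:a} and \eqref{eq:q} become
\[
 M=\frac{b^2}{\delta}-1-\log\frac{b^2}{\delta},
 \qquad
 q_s=K+\frac1{\max\{b^2-|\xi_s|^2,\ \delta\}} .
\]
With this weight, \eqref{eq:P}--\eqref{eq:xi} has exactly one solution for every initial state, horizon and margin. If $\Wb<\infty$, then by \eqref{eq:error} the controls \eqref{eq:feedback} converge in $L_2$ to the constrained optimal control as $\delta\downarrow0$, and their trajectories converge uniformly. Moreover $c_M=Kb^2+1+\log(b^2/\delta)$, so Corollary \ref{cor:constraint} gives $\mu(\Delta(u^{M*}))\le2\Wb/\log(b^2/\delta)$ for $\delta<b^2$.

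\section{Conclusions}
\label{sec:conc}

The game representation rests on two properties of the cost. Strong convexity in the control gives existence and convergence of the optimal controls. Convexity, together with continuity of the adversary's best reply, gives the saddle point. The feedback laws and the well-posedness of their boundary value problem then follow by completing the square.

\end{document}
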